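\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}

\title{PULSE: Attaining the Exact Approximation Threshold of Deterministic Multi-Model Scheduling for Hierarchical Federated Learning with a Cloud Quorum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicles that take part in hierarchical federated learning may have to train several models at once. For this setting, Yang et al.\ proposed a hybrid rule in which each edge server aggregates synchronously, while the cloud waits for only $Q$ of the $M$ edge servers. They minimized the latency of a global iteration by heuristics, leaving open how close to the optimum an efficient scheduler can come. We answer this question for the deterministic core of their problem: training and upload times are known, uploads are pure delays, each task needs a prescribed number of vehicles, and dwell-time and energy limits are not imposed. Fix $Q<M$, put $s=M-Q+1$, and assume $\mathrm{P}\ne\mathrm{NP}$. If a vehicle may share its processor among tasks, the best approximation ratio achievable in polynomial time is exactly $(s+2+\sqrt{s^2+4s})/2$. This is $2+\sqrt3$ when the cloud skips a single server. If all tasks have the same number of edge iterations and backhaul delays are zero, the best ratio is exactly $s+1$, with or without sharing. One two-stage algorithm, PULSE, attains both ratios. The main lower bound combines hypergraph coloring with an orthogonality argument, which shows that a task cannot concentrate its computation in upload pauses on many time scales at once.
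\end{abstract}

\section{Introduction}
\noindent Learning-based services in the Internet of Vehicles rely on data that stays on the vehicles. Hierarchical federated learning over a vehicle-edge-cloud architecture (VEC-HFL) trains on this data in three layers. Vehicles compute local models, edge servers (ESs) aggregate them repeatedly, and a cloud server (CS) combines the edge models. When several models are trained together, they compete for the same processors, and a delay on one vehicle holds up every vehicle waiting for the same aggregation. The training time therefore depends on which vehicles train which models, and on when they do so.

\subsection{Investigations on Multi-Model Training and Its Scheduling}
Work on multi-model federated learning has studied device scheduling \cite{zhou}, convergence \cite{bhuyan}, asynchronous updates \cite{fedast}, and clients that train several models in one round \cite{flammable}. Yang et al.\ \cite{heart} brought multi-model training to VEC-HFL. They introduced a hybrid synchronous-asynchronous aggregation rule and posed the problem of minimizing the latency of a global iteration over balanced assignments and training sequences. Their method, HEART, combines evolutionary search with a greedy ranking, and its solution quality is assessed by simulation. Scheduling guarantees are known in neighboring settings. Pilla \cite{pilla} distributes the work of one round of one model optimally. For split learning with cardinality constraints, Ganian, Mc Inerney and Tsigkari \cite{ganian} give a $5$-approximation and a lower bound of $3/2$.

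Scheduling theory covers two special cases of the problem in \cite{heart}. With one ES, one round, no delays and one vehicle per task, it is makespan minimization on unrelated machines. There, ratio $2$ is achievable and every ratio below $3/2$ is NP-hard \cite{lst,st}. A recent preprint shows that $2$ is optimal under the Almost-Exponential Time Hypothesis (Almost-ETH) \cite{apv}. If instead each task picks one of $s$ ESs and needs all the vehicles there, the problem is vector scheduling on $s$ machines \cite{ck}. The connection between vector scheduling and balanced hypergraph coloring \cite{sandeep}, together with \cite{gl}, makes every ratio below $s$ NP-hard. Neither special case has repeated aggregations or upload delays. We know of no earlier approximation guarantee for the joint problem.

\subsection{Motivation and Overview of Our Methodology}
We ask for the best guarantee that any polynomial-time scheduler can offer under the hybrid rule. We use the deterministic model of Sections II--IV, which has known times, uploads that do not interfere, and no dwell-time or energy limits. If the CS waits for $Q$ of the $M$ ESs, the answer is governed by
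\begin{equation}\label{eq:alpha}
s=M-Q+1,\qquad \alpha_s=\frac{s+2+\sqrt{s^2+4s}}{2}.
\end{equation}

Our algorithm is called \textit{Peeled qUorum Linear program with Shared Execution (PULSE)}. Stage 1 computes a lower bound $T^*$ on the optimum. It then finds an assignment in which each vehicle has a load of at most $sT^*$, plus one exceptional task. Stage 2 divides each processor between the exceptional task and the others, and the best division gives the ratio $\alpha_s$.

It is less clear that this should be optimal. A scheduler could try to stagger the tasks, or to run the exceptional task while the others are uploading. The second idea does lower the ratio to $s+1$ when all tasks have the same number of edge iterations. We construct instances on which neither idea can be exploited efficiently. Table~\ref{tab:related} places the results among earlier ones.

\begin{table}[t]
\centering\footnotesize
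\caption{Approximation ratios. The lower bounds assume $\mathrm{P}\ne\mathrm{NP}$, except $\dagger$, which assumes Almost-ETH. The last two rows refer to the model of Sections II--IV with fixed $Q<M$.}
\label{tab:related}
\begin{tabular}{lcc}
\toprule
Problem & Achieved & Hard below\\
\midrule
Unrelated machines \cite{lst,apv} & $2$ & $3/2$; $2^\dagger$\\
Split learning \cite{ganian} & $5$ & $3/2$\\
This paper, equal iteration counts ($\mathcal P_=$) & $s+1$ & $s+1$\\
This paper, processor sharing ($\mathcal P$) & $\alpha_s$ & $\alpha_s$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. The slot rounding in Stage 1 is that of Shmoys and Tardos \cite{st}. Fixed processor shares and their emulation by due dates are classical \cite{ll,pg}. Our reductions start from a theorem of Guruswami and Lee \cite{gl} and use the hypergraph composition of Erd\H{o}s and Lov\'asz \cite{el}. Guruswami, Ren and Tang \cite{grt} recently applied both of these to precedence scheduling. Jobs of widely separated frequencies appear in the job-shop lower bounds of \cite{fs,ms}, and choosing a good scale by orthogonality is the standard energy-increment argument. The new steps are the quorum rounding (Lemma~\ref{lem:peel}), a coloring gap that makes the losses from choosing ESs and choosing vehicles add up (Lemma~\ref{lem:panel}), and the sharp bound across time scales (Lemma~\ref{lem:scales}).

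\subsection{Summary of Contributions}
In the model just described, and for every fixed $Q<M$, we prove the following.

\noindent$\bullet$ \textit{An algorithm for joint ES selection, vehicle assignment and timing:} With processor sharing, PULSE achieves ratio $\alpha_s$. With equal iteration counts and no backhaul delay, it achieves $s+1$ using one fixed, uninterrupted training sequence per vehicle. It meets the balance constraint exactly (Theorem~\ref{thm:alg}).

\noindent$\bullet$ \textit{The exact threshold for equal iteration counts:} Every ratio below $s+1$ is NP-hard, even without any delays (Theorem~\ref{thm:equal}).

\noindent$\bullet$ \textit{The exact threshold for arbitrary iteration counts:} With processor sharing, every ratio below $\alpha_s$ is NP-hard (Theorem~\ref{thm:main}). This is our main result. It covers schedules that are aperiodic and change their shares at will, although PULSE needs only fixed shares.

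Section II describes the architecture, and Section III its timing. Section IV states the problem and the algorithm. Section V presents the lower bounds, and Section VI concludes. All proofs are in the Appendix.

\section{Background and Preliminaries}
\noindent We follow the architecture of \cite{heart} and write $[r]=\{1,\dots,r\}$. There is one CS, a set $[M]$ of ESs, a set $\mathcal N$ of vehicles and a set $\mathcal J$ of tasks. During one global iteration, vehicle $n$ is associated with one ES $m(n)$. The vehicles of ES $m$ form the set $\mathcal N_m$.

In an \textit{edge iteration} of task $j$ at ES $m$, every vehicle of $\mathcal N_m$ assigned to $j$ trains the current edge model and uploads the result. The ES aggregates when it has all these uploads, and only then can the next edge iteration of $j$ begin there. After $K_j\ge1$ edge iterations, the ES sends its model to the CS. The CS aggregates task $j$ once it has $Q$ edge models. We call $Q$ the \textit{quorum}.

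With $s$ and $\alpha=\alpha_s$ as in \eqref{eq:alpha}, we have $s+1<\alpha<s+2$ and
\begin{equation}\label{eq:id}
\alpha+\frac1\alpha=s+2,\qquad \frac{s}{\alpha-1}+\frac1\alpha=1.
\end{equation}

Besides linear programming and the integrality of network flows, we use one published result.

\begin{proposition}[Guruswami and Lee {\cite[Theorem 1.1]{gl}}]\label{prop:gl}
Fix integers $a,c,C\ge2$. Given an $ac$-uniform hypergraph, it is NP-hard to distinguish the following cases.

\noindent\textbf{Yes:} Some coloring of the vertices with $c$ colors puts every color at least $a-1$ times in every hyperedge.

\noindent\textbf{No:} Every coloring of the vertices with $C$ colors has a monochromatic hyperedge.
\end{proposition}

It matters that $C$ may be chosen after $a$ and $c$.

\section{Multi-Task Scheduling under Hybrid Aggregation}

\subsection{Modeling the Latency of Edge Iterations}
One local training of task $j$ takes time $p_{nj}\ge0$ on vehicle $n$ at full processor speed. The value $p_{nj}=\infty$ means that $n$ is not \textit{eligible} for $j$, for example because it lacks the data. The upload then takes time $q_{nj}\ge0$. These quantities correspond to (7) and (8) in \cite{heart}. All finite times are rational.

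Let $A_j$ be the set of vehicles assigned to task $j$, and let $S_j=\{m(n):n\in A_j\}$.

\begin{definition}[Schedule]\label{def:schedule}
A schedule consists of aggregation times $0=t_{mj0}\le t_{mj1}\le\dots\le t_{mjK_j}$ for $m\in S_j$, and measurable rates $f_{nj}:[0,\infty)\to[0,1]$ for $n\in A_j$. It must satisfy the following conditions.
\begin{enumerate}
\item $\sum_j f_{nj}(t)\le1$ for every vehicle $n$ and time $t$.
\item For $n\in A_j$, $m=m(n)$ and $k\in[K_j]$, the \textit{window} $[t_{mj,k-1},\,t_{mjk}-q_{nj}]$ is nonempty, and the integral of $f_{nj}$ over it is $p_{nj}$. Outside its windows, $f_{nj}=0$.
\end{enumerate}
The schedule is \textit{sequential} if every local training runs at rate $1$ without interruption.
\end{definition}

Sequential schedules describe the training sequences of \cite{heart}. General schedules also allow \textit{processor sharing}: a vehicle may pause a task or split its clock among several tasks.

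\subsection{Modeling the Latency of Global Iterations}
Sending the edge model of task $j$ from ES $m$ to the CS takes the backhaul delay $u_{mj}\ge0$. The \textit{latency} of a schedule is
\begin{equation}\label{eq:latency}
\max_{j\in\mathcal J}\ \max_{m\in S_j}\ \bigl(t_{mjK_j}+u_{mj}\bigr).
\end{equation}
The total work and total delay of a pair $(n,j)$ are
\[
w_{nj}=K_jp_{nj},\qquad d_{nj}=K_jq_{nj}+u_{m(n)j}.
\]
The \textit{load} of vehicle $n$ is $\sum_{j:n\in A_j}w_{nj}$. By Definition~\ref{def:schedule}, the latency is at least every load, and at least $w_{nj}+d_{nj}$ whenever $n\in A_j$.

\begin{remark}[Scope]\label{rem:scope}
This is the deterministic core of the model in \cite{heart}. Times are known and do not change within a global iteration. No vehicle drops out or is cut off by a timeout. An upload neither occupies the processor nor slows another upload. The dwell-time and energy constraints (16) and (17) of \cite{heart} are not imposed. Our lower bounds persist when those constraints are present, since they can be made slack. Our algorithm handles them only in the form of Corollary~\ref{cor:budget}.
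\end{remark}

\section{Problem Formulation and Design of PULSE}

\subsection{Key Constraints}
Task $j$ has an integer \textit{demand} $R_j\ge Q$. An assignment is feasible if it uses only eligible vehicles and
\begin{equation}\label{eq:balance}
|S_j|=Q,\qquad |A_j|=R_j\qquad(j\in\mathcal J).
\end{equation}
As in the objective and the balance constraint of \cite{heart}, only the $Q$ ESs whose models enter the global aggregation are counted. That balance constraint confines $|A_j|$ to an interval. Removing a vehicle while keeping one under each ES of $S_j$ never increases the latency. We may therefore take $R_j$ to be the least integer in the interval that is at least $Q$. In our hard instances all tasks have the same demand, as in \cite{heart}.

\subsection{Optimization Problems}
Problem $\mathcal P$ is to minimize \eqref{eq:latency} over all feasible assignments and all schedules. We assume that a feasible assignment exists and denote the optimum by $\OPT$.

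Problem $\mathcal P_=$ is the special case in which all $K_j$ are equal and all $u_{mj}$ are zero. Our results for $\mathcal P_=$ hold whether or not schedules are required to be sequential.

\subsection{Stagewise Scheduling through PULSE}

\noindent\textit{Stage 1: Choosing the ESs and the Vehicles}

\textit{S1.1 Linear relaxation.} Fix a target $T$. For each task $j$ and each $Q$-subset $S\subseteq[M]$, introduce a variable $y_{jS}\ge0$. For each vehicle $n$ with $m(n)\in S$ and $w_{nj}+d_{nj}\le T$, introduce $z_{jSn}\ge0$. All other $z_{jSn}$ are zero. The constraints are
\begin{align}
&\textstyle\sum_S y_{jS}=1,\qquad z_{jSn}\le y_{jS},\label{eq:lp1}\\
&\textstyle\sum_{n\in\mathcal N_m}z_{jSn}\ge y_{jS}\qquad(m\in S),\label{eq:lp2}\\
&\textstyle\sum_n z_{jSn}=R_j\,y_{jS},\label{eq:lp3}\\
&\textstyle\sum_{j,S}w_{nj}z_{jSn}\le T\qquad(n\in\mathcal N).\label{eq:lp4}
\end{align}
Compute the least feasible target $T^*$ and a solution $(y,z)$ for it.

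\textit{S1.2 Quorum peeling.} Treat each task $j$ separately. Start with the family $\mathcal F=\{S:y_{jS}>0\}$, and for the current family put
\[
Y_m=\sum_{S\in\mathcal F:\,m\in S}y_{jS}.
\]
While some ES $m$ has $0<Y_m<1/s$, delete from $\mathcal F$ all sets containing $m$. For the final family and each vehicle with $Y_{m(n)}>0$, put
\begin{equation}\label{eq:x}
x_{nj}=\frac1{Y_{m(n)}}\sum_{S\in\mathcal F}z_{jSn}.
\end{equation}
Choose $S_j\in\mathcal F$ to maximize $\sum_{n:m(n)\in S_j}x_{nj}$. Set $x_{nj}=0$ for all vehicles outside the ESs of $S_j$.

\textit{S1.3 Slot rounding.} For each vehicle $n$, sort the tasks with $x_{nj}>0$ by nonincreasing $w_{nj}$. In this order, lay intervals of lengths $x_{nj}$ end to end, starting at $0$. The interval $[i-1,i]$ is \textit{slot} $(n,i)$. Build a network with arcs
\[
\text{source}\to j\to(j,m)\to(j,n)\to(n,i)\to\text{sink},
\]
where $m\in S_j$, $n\in\mathcal N_m$, and the interval of $j$ overlaps slot $(n,i)$ in positive length. The arc into $j$ has lower bound $R_j$, and the arc into $(j,m)$ has lower bound $1$. All remaining arcs have capacity $1$.

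Find an integral feasible flow, and assign $j$ to $n$ if flow passes through $(j,n)$. Remove surplus vehicles, keeping one under each ES of $S_j$, until $|A_j|=R_j$. If the task routed through slot $(n,1)$ remains on $n$, call it \textit{exceptional} on $n$. All other tasks on $n$ are \textit{ordinary}.

\smallskip
\noindent\textit{Stage 2: Timing the Local Trainings}

\textit{S2.1 Fixed shares.} Vehicle $n$ reserves for task $j$ the processor share
\begin{equation}\label{eq:shares}
\theta_{nj}=\begin{cases}1/\alpha_s&\text{if $j$ is exceptional on $n$},\\[2pt]
w_{nj}/\bigl((\alpha_s-1)T^*\bigr)&\text{if $j$ is ordinary on $n$}.\end{cases}
\end{equation}
Here and below $0/0=0$. Each local training runs at its reserved rate from the start of its edge iteration. ES $m$ aggregates task $j$ with period
\[
\pi_{mj}=(\alpha_sT^*-u_{mj})/K_j.
\]

\textit{S2.2 Fixed sequences.} Alternatively, let $K_{\min}$ and $K_{\max}$ be the least and greatest $K_j$. Divide time into frames of length $(s+1)T^*/K_{\min}$. In each frame, a vehicle trains each of its unfinished tasks once. It takes the ordinary tasks first, in any fixed order, and the exceptional task last. The ESs aggregate at the end of the frame.

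\subsection{Theoretical Guarantees of PULSE}
The following statements are proved in \textbf{Appendix A}.

\begin{theorem}[Approximation guarantee]\label{thm:alg}
For every fixed $s\ge1$, PULSE runs in polynomial time and returns a feasible assignment, and $T^*\le\OPT$.
\begin{enumerate}
\item With S2.1, the latency is at most $\alpha_sT^*$.
\item With S2.2, the schedule is sequential and its latency is at most $(s+1)T^*K_{\max}/K_{\min}+\max_{m,j}u_{mj}$. For $\mathcal P_=$, this is $(s+1)T^*$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Switching only between gradient steps]\label{cor:steps}
Suppose that each local training consists of indivisible steps of duration at most $\sigma$, and that a vehicle runs one step at a time. Then the assignment of PULSE can be executed with latency at most $\alpha_sT^*+\sigma K_{\max}$.
\end{corollary}

\begin{corollary}[Computation budgets]\label{cor:budget}
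Suppose that vehicle $n$ has a budget $E_n$ on its load, and that some feasible assignment respects all budgets. Then Theorem~\ref{thm:alg} holds with $\OPT$ taken over the solutions that respect the budgets, and with every load at most $(s+1)E_n$.
\end{corollary}

\section{Worst-Case Evaluations}
\noindent We now compare PULSE with all polynomial-time schedulers. The common part of the two reductions is in \textbf{Appendix B}. The theorems are proved in \textbf{Appendices C} and \textbf{D}.

\begin{theorem}[Threshold for equal iteration counts]\label{thm:equal}
Fix $1\le Q<M$ and $\varepsilon>0$. It is NP-hard to approximate $\mathcal P_=$ within $s+1-\varepsilon$. This holds for every common value of $K_j$, with a common demand and no upload delays.
\end{theorem}

\begin{theorem}[Threshold for arbitrary iteration counts]\label{thm:main}
Fix $1\le Q<M$ and $\varepsilon>0$. It is NP-hard to approximate $\mathcal P$ within $\alpha_s-\varepsilon$. This holds with a common demand, no backhaul delays, and all $K_j$ bounded by a constant depending only on $s$ and $\varepsilon$.
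\end{theorem}

Both ratios of PULSE are therefore optimal unless $\mathrm P=\mathrm{NP}$. Table~\ref{tab:values} lists them for $M=5$, the number of ESs simulated in \cite{heart}. The gap in Theorem~\ref{thm:equal} is a gap in the maximum load, so the factor $s+1$ in Corollary~\ref{cor:budget} is also optimal when $Q<M$.

\begin{table}[t]
\centering\footnotesize
\caption{Exact thresholds for $M=5$, with $\alpha_s$ rounded.}
\label{tab:values}
\begin{tabular}{lcccc}
\toprule
Quorum $Q$ & 4 & 3 & 2 & 1\\
\midrule
$\mathcal P_=$: $s+1$ & 3 & 4 & 5 & 6\\
$\mathcal P$: $\alpha_s$ & 3.732 & 4.791 & 5.828 & 6.854\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Where $s+1$ Comes From.} The hard instances have light tasks, each of which must choose one of $s$ ESs, and heavy tasks, which must choose among some vehicles. In the Yes case, the light tasks can be spread evenly while leaving almost empty vehicles for every heavy task. The latency is then close to $1$. In the No case, some heavy task finds a light load of $s$ on all its candidate vehicles, and it adds a load of $1$.

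\noindent\textbf{Where $\alpha_s$ Comes From.} We now let each light task spend a total time of $1$ uploading. In the No case, the light tasks on each of these candidate vehicles also have almost the same aggregation times, so they pause together. On a single vehicle, the heavy task could run during the pauses. We therefore make it need many vehicles, whose light tasks have very different iteration counts. Synchronous aggregation forces the heavy task to advance at the same pace on all of them. On one of them, its pace is almost uncorrelated with the pauses at a fine scale. Over a time span $T$, the heavy task then takes in effect a fraction $1/T$ of the time $T-1$ available to the light tasks. This suggests the condition $(1-1/T)(T-1)\ge s$, that is, $T\ge\alpha_s$. Lemma~\ref{lem:scales} proves it without assuming that any task keeps a steady pace.

\begin{remark}[Interpretation]
The theorems compare an efficient scheduler with the optimum for the same quorum. They show that a smaller quorum makes the optimum harder to approach, and say nothing against its effect on the optimum itself. The hard instances use very large constants, and we make no claim about typical instances.
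\end{remark}

\section{Conclusion and Future Work}
\noindent For every fixed quorum $Q<M$, and assuming $\mathrm P\ne\mathrm{NP}$, we determined how well the deterministic multi-model latency problem can be approximated in polynomial time. The threshold is $\alpha_{M-Q+1}$ with processor sharing. It is $M-Q+2$ with equal iteration counts and no backhaul delay.

Three cases lie outside these exact results. For $Q=M$, PULSE gives the ratios $2$ and $(3+\sqrt5)/2$. The first is optimal under Almost-ETH, already for $M=1$ \cite{apv}, but we do not know whether the second is. For sequential schedules with unequal iteration counts, we prove only the upper bound of Theorem~\ref{thm:alg}. Finally, we do not treat individual departure times, or uploads that compete for one channel.

\section*{Appendix}
\setcounter{subsection}{0}
Throughout, $\alpha=\alpha_s$.

\subsection{Analysis of PULSE}

\subsubsection{Key Lemmas} We analyze the three steps of Stage 1 in order.

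\begin{lemma}[Relaxation]\label{lem:lp}
We have $T^*\le\OPT$. For fixed $s$, step S1.1 takes polynomial time.
\end{lemma}
\begin{proof}
Given a solution of latency $T$, set $y_{jS_j}=1$ and $z_{jS_jn}=1$ for $n\in A_j$, and set all other variables to zero. By \eqref{eq:balance} and the two latency bounds in Section III-B, this is feasible for the target $T$.

There are $\binom MQ\le M^{s-1}$ subsets $S$. For each finite value $\tau$ among the numbers $w_{nj}+d_{nj}$, keep the pairs with $w_{nj}+d_{nj}\le\tau$, and minimize $T$ subject to $T\ge\tau$ and \eqref{eq:lp1}--\eqref{eq:lp4}. This is a linear program of polynomial size. The least of these minima is $T^*$.
\end{proof}

\begin{lemma}[Quorum peeling]\label{lem:peel}
Step S1.2 ends with $\mathcal F\ne\emptyset$. Its output satisfies $0\le x_{nj}\le1$ and
\begin{gather*}
\sum_{n\in\mathcal N_m}x_{nj}\ge1\quad(m\in S_j),\qquad \sum_n x_{nj}\ge R_j,\\
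\sum_j w_{nj}x_{nj}\le sT^*\quad(n\in\mathcal N).
\end{gather*}
\end{lemma}
\begin{proof}
Each deletion removes a $y$-mass of less than $1/s$ and eliminates a new ES. After at most $s-1$ deletions, a mass of at least $1/s$ therefore remains. If $s-1=M-Q$ deletions occur, only $Q$ ESs are left. Then $\mathcal F$ consists of one set of mass at least $1/s$, and the loop stops. Thus the final family is nonempty, and each positive $Y_m$ is at least $1/s$.

Consider the values \eqref{eq:x} before any are reset to zero, and put $r_m=\sum_{n\in\mathcal N_m}x_{nj}$ when $Y_m>0$. Constraints \eqref{eq:lp1} and \eqref{eq:lp2} give $x_{nj}\le1$ and $r_m\ge1$. By \eqref{eq:lp3},
\[
\sum_{S\in\mathcal F}y_{jS}\sum_{m\in S}r_m=\sum_{m:Y_m>0}Y_mr_m=R_j\sum_{S\in\mathcal F}y_{jS}.
\]
Hence the maximizing set $S_j$ has $\sum_{m\in S_j}r_m\ge R_j$. Finally, $x_{nj}\le s\sum_Sz_{jSn}$, so \eqref{eq:lp4} gives the last claim.
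\end{proof}

\begin{lemma}[Slot rounding]\label{lem:slot}
Step S1.3 returns a feasible assignment in which $w_{nj}+d_{nj}\le T^*$ for every $n\in A_j$. On each vehicle $n$, the ordinary tasks have total work at most $\sum_jw_{nj}x_{nj}\le sT^*$.
\end{lemma}
\begin{proof}
Send from $(j,n)$ to each slot an amount equal to the length of their overlap. By Lemma~\ref{lem:peel}, this extends to a feasible flow. All arc bounds are integers, so an integral feasible flow exists and can be found in polynomial time. It gives task $j$ at least $R_j$ distinct vehicles, all under $S_j$, with at least one under each ES of $S_j$. Since $R_j\ge Q$, the surplus can be removed as described. Only pairs with $x_{nj}>0$ are used, and they satisfy $w_{nj}+d_{nj}\le T^*$.

Each slot receives at most one task. If a task is routed through slot $(n,i)$ with $i\ge2$, then slot $(n,i-1)$ is completely covered by tasks of at least the same work. The work of the routed task is thus at most the overlap-weighted work in slot $(n,i-1)$. Summing over $i\ge2$ proves the bound.
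\end{proof}

\subsubsection{The Guarantees} It remains to check Stage 2.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The claims about Stage 1 follow from Lemmas~\ref{lem:lp}--\ref{lem:slot}. Both schedules of Stage 2 are periodic and have descriptions of polynomial size.

For S2.1, Lemma~\ref{lem:slot} and \eqref{eq:id} show that the shares on a vehicle sum to at most $s/(\alpha-1)+1/\alpha=1$. An ordinary task has
\[
w_{nj}/\theta_{nj}+d_{nj}\le(\alpha-1)T^*+T^*=\alpha T^*.
\]
An exceptional task has $w_{nj}/\theta_{nj}+d_{nj}=\alpha w_{nj}+d_{nj}\le\alpha T^*$. Subtracting $u_{m(n)j}$ and dividing by $K_j$ gives
\begin{equation}\label{eq:fits}
p_{nj}/\theta_{nj}+q_{nj}\le\pi_{m(n)j}.
\end{equation}
So every upload arrives in time, and task $j$ reaches the CS from ES $m$ at time $K_j\pi_{mj}+u_{mj}=\alpha T^*$.

For S2.2, the ordinary trainings end within $sT^*/K_{\min}$ of the start of a frame. Every assigned pair has $p_{nj}+q_{nj}\le T^*/K_{\min}$. The rest of the frame is therefore long enough for each ordinary upload. It is also long enough for the exceptional training followed by its upload. All edge iterations are complete after $K_{\max}$ frames.
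\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
Release edge iteration $k$ of task $j$ at ES $m$ at time $(k-1)(\pi_{mj}+\sigma)$. Give its training on vehicle $n$ a due date $p_{nj}/\theta_{nj}$ after the release. Whenever a vehicle is free, it runs a step of the released, unfinished training with the earliest due date.

Consider a training of positive length with due date $t_d$ that ends at time $t_e$. Let $t$ be the earliest time such that throughout $[t,t_e]$ the vehicle runs trainings due by $t_d$. If $t>0$, then just before $t$ the vehicle was idle, or it was running a step with a later due date that began no earlier than $t-\sigma$. In all cases, each training run in $[t,t_e]$ was released no earlier than $t-\sigma$.

For one task, the intervals from release to due date do not overlap, by \eqref{eq:fits}. Each carries work equal to $\theta_{nj}$ times its length. Hence
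\[
t_e-t\le\sum_j\theta_{nj}\,(t_d-t+\sigma)\le t_d-t+\sigma,
\]
so $t_e\le t_d+\sigma$. By \eqref{eq:fits}, every upload arrives within $\pi_{mj}+\sigma$ of its release. The schedule is therefore valid and has the stated latency.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
In S1.1, also exclude the pairs with $w_{nj}>E_n$, and add the constraints $\sum_{j,S}w_{nj}z_{jSn}\le E_n$. This is a relaxation of the problem with budgets. The proofs above are unchanged. They now also bound the ordinary work on $n$ by $sE_n$ and the exceptional work by $E_n$.
\end{proof}

\subsection{Construction of the Hard Instances}
From here on, $s\ge2$. For an integer $\kappa\ge3$, put
\[
c=s\kappa,\qquad\lambda=1+2/\kappa,\qquad\Phi=\{0,\dots,\kappa-1\}.
\]

\subsubsection{A Coloring Gap with Sparse Blocks} In the next lemma, an element will become a light task and a block will become a vehicle. The maps $\mu$ and $\phi$ will give each light task an ES and a phase.

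\begin{lemma}[Panels]\label{lem:panel}
Fix integers $s\ge2$, $\kappa\ge3$ and $\rho\ge1$. There are integers $H$ and $b\ge\rho$ such that the following problem is NP-hard for every fixed $C\ge2$. The input is a finite set $U$ and, for each $m\in[s]$, a nonempty collection of \emph{$m$-panels}. An $m$-panel is a list of $b$ subsets of $U$ of size $H$, called \emph{blocks}, which need not be distinct. The two cases to be distinguished are as follows.

\noindent\textbf{Yes:} There is a map $(\mu,\phi):U\to[s]\times\Phi$ such that, for every $m$ and every $m$-panel:
\begin{enumerate}
\item for every $i\in\Phi$, each block has at most $\lambda H/c$ elements mapped to $(m,i)$;
\item at least $\rho$ positions of the list hold \emph{sparse} blocks, which for every $i\in\Phi$ have at most $H/(c\kappa)$ elements mapped to $(m,i)$.
\end{enumerate}

\noindent\textbf{No:} Every coloring of $U$ with $C$ colors has a color class that, for each $m\in[s]$, contains all the blocks of some $m$-panel.
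\end{lemma}

\begin{proof}
\textbf{Step 1: Construction.} Apply Proposition~\ref{prop:gl} with $a=c\kappa$. Let $V$ be the vertex set of the hypergraph, and let $h=ac$ be its uniformity. We may assume that it has a hyperedge. Put
\[
U=V^{s+1},\qquad H=h^s,\qquad b=\rho\,h^{h^{s-1}}.
\]
The numbers $H$ and $b$ do not depend on $C$.

Call a nonempty set $Z\subseteq U$ a \textit{tree} if, for every prefix $\omega$ of length $0,\dots,s$ of an element of $Z$, the vertices that follow $\omega$ in elements of $Z$ form a hyperedge $e(\omega)$. A tree is specified by $1+h+\dots+h^s$ hyperedges, so all trees can be listed in polynomial time.

Fix a tree $Z$ and $m\in[s]$. A \textit{selector} $\psi$ picks a vertex $\psi(\omega)\in e(\omega)$ for each of the $h^{m-1}$ prefixes $\omega$ of length $m-1$. It defines the block
\[
B_\psi=\{v\in Z:\ v_m=\psi(v_1,\dots,v_{m-1})\},
\]
which has size $H$. There are $h^{h^{m-1}}$ selectors, and this number divides $b/\rho$. The $m$-panel of $Z$ is a list of length $b$ in which every selector contributes its block equally often, hence at least $\rho$ times. The input consists of these panels for all $Z$ and $m$.

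\textbf{Step 2: Yes case.} Identify the $c$ colors with $[s]\times\Phi$, and let $\chi$ be the coloring given by Proposition~\ref{prop:gl}. In a hyperedge, each color occurs at least once and at most $a+c-1$ times. Its fraction is therefore at most $\beta=(1+1/\kappa)/c$. Since $(1+1/\kappa)^2\le2\le s$,
\begin{equation}\label{eq:beta}
\beta^2\le\frac1{c\kappa},\qquad\beta+\beta^2\le\frac\lambda c.
\end{equation}
Call a vertex \textit{marked} if its color is $(1,0)$. Let $m^+$ and $m^-$ be the cyclic successor and predecessor of $m$ in $[s]$. Both differ from $m$. For $v\in U$ with $\chi(v_{s+1})=(m,i)$, define
\[
\phi(v)=i,\qquad\mu(v)=\begin{cases}m&\text{if $v_m$ is unmarked},\\ m^+&\text{if $v_m$ is marked}.\end{cases}
\]

Let $B_\psi$ be a block of an $m$-panel, and draw $v$ uniformly from it. Given the earlier coordinates, each coordinate other than $v_m$ is uniform in a hyperedge. The element $v$ is mapped to $(m,i)$ in exactly two events:
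\begin{itemize}
\item $v_m$ is unmarked and $\chi(v_{s+1})=(m,i)$. This has probability at most $\beta$.
\item $v_{m^-}$ is marked and $\chi(v_{s+1})=(m^-,i)$. This has probability at most $\beta^2$, because $m^-\ne m$.
\end{itemize}
Property 1 now follows from \eqref{eq:beta}. Every hyperedge contains a marked vertex, so some selector picks only marked vertices. For this selector the first event is impossible, and its block is sparse by \eqref{eq:beta}. This gives property 2.

\textbf{Step 3: No case.} Let $U$ be colored with $C$ colors. We extend the coloring to $V^s,V^{s-1},\dots,V^0$ in turn. For $\omega\in V^r$, the colors of the one-vertex extensions of $\omega$ form a $C$-coloring of $V$. Choose a monochromatic hyperedge $e(\omega)$ of this coloring, and give $\omega$ its color. Starting from the empty prefix and following the hyperedges $e(\omega)$ produces a tree whose elements all have one color. This tree contains all the blocks of its $m$-panel, for every $m$.
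\end{proof}

\subsubsection{Enforcing the Choices} A \textit{core instance} has $s$ ESs, no backhaul delays and two kinds of tasks. A \textit{light} task must choose one ES and be assigned to all its eligible vehicles there. A \textit{heavy} task has at least $\rho$ eligible vehicles, all under one ES, and must be assigned to at least $\rho$ of them. Schedules and latency are defined as before.

\begin{lemma}[Padding]\label{lem:pad}
For fixed $Q\ge1$, a core instance can be transformed in polynomial time into an instance of $\mathcal P$ with $M=s+Q-1$, a common demand and the same optimum. The iteration counts are unchanged and no delay is added. The same holds if schedules must be sequential.
\end{lemma}
\begin{proof}
Call a vehicle \textit{free} for a task if its training and upload times for that task are zero. Let $D\ge\rho$ be at least the number of vehicles in the core instance. We add three kinds of vehicles, each ineligible for all tasks except as stated.
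\begin{itemize}
\item For each light task, add free vehicles until it has exactly $D$ eligible vehicles under each of the $s$ ESs.
\item For each heavy task, add $D-\rho$ free vehicles under its ES.
\item Add $Q-1$ new ESs, each with $D+1$ vehicles that are free for every task.
\end{itemize}
Give every task the demand $R=D+(Q-1)(D+1)$.

A light task can find $R$ eligible vehicles under $Q$ ESs only by using all the new ESs and one old ES. It must then take all its eligible vehicles under these ESs. A heavy task has only $R-\rho$ eligible added vehicles, so it takes at least $\rho$ original ones. Every solution therefore restricts to a core solution of no greater latency.

Conversely, take a core solution and trim each heavy task to exactly $\rho$ vehicles. Assign each task to all its added vehicles under its old ES and under the new ESs. This satisfies \eqref{eq:balance}, and the added vehicles need no time.
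\end{proof}

\subsection{The Threshold for Equal Iteration Counts}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Let $K$ be the common iteration count. Apply Lemma~\ref{lem:panel} with $\rho=1$ and $C=s$, and build a core instance without delays. There is a light task for each $v\in U$. For each $m$ and each $m$-panel $(B_1,\dots,B_b)$, create $b$ vehicles under ES $m$ and one heavy task. The $r$-th of these vehicles is eligible for this heavy task, with $p=1/K$, and for the light tasks in $B_r$, with $p=s/(HK)$.

In the Yes case, send light task $v$ to ES $\mu(v)$, and assign each heavy task to the vehicle of a sparse block. Summing over the $\kappa$ phases, the light load of a vehicle is at most $\kappa(\lambda H/c)(s/H)=\lambda$. For a sparse block it is at most $1/\kappa$. All loads are therefore at most $\lambda$. Training every task once in each of $K$ frames of length $\lambda/K$ gives a sequential schedule of latency at most $\lambda$.

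In the No case, take any assignment and color each $v$ by the ES it chooses. By Lemma~\ref{lem:panel}, for some $m$ the class of color $m$ contains all the blocks of an $m$-panel. Every vehicle of this panel has light load $s$, and at least one of them also trains the heavy task. Its load is $s+1$, so every schedule has latency at least $s+1$.

Choose $\kappa$ so that $(s+1)/\lambda>s+1-\varepsilon$, and apply Lemma~\ref{lem:pad}.
\end{proof}

\subsection{The Threshold for Arbitrary Iteration Counts}

\subsubsection{Key Lemmas} In the first lemma, $\xi$ will be the local rate of a heavy task, and $\nu$ the local fraction of time that the light tasks spend uploading.

\begin{lemma}[Tangent inequality]\label{lem:tangent}
For $\xi,\nu\in[0,1]$, let $\Delta(\xi,\nu)=\max\{0,\ s\nu-(1-\xi)(1-\nu)\}$. Then
\[
\xi+\alpha\nu\le1+1/\alpha+4\Delta(\xi,\nu).
\]
\end{lemma}
\begin{proof}
Put $G=\xi+\alpha\nu-1-1/\alpha$ and $\Delta=\Delta(\xi,\nu)$. Expanding and using $\alpha+1/\alpha=s+2$ gives
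\[
(1-\nu)G=s\nu-(1-\xi)(1-\nu)-\frac{(\alpha\nu-1)^2}{\alpha}\le\Delta.
\]
If $\nu\le1/2$, it follows that $G\le2\Delta$. If $\nu>1/2$, then $(1-\xi)(1-\nu)\le\nu$, so $\Delta\ge(s-1)\nu$. Since $s\ge2$, we get $G\le\alpha\nu\le(s+2)\nu\le4(s-1)\nu\le4\Delta$.
\end{proof}

\begin{lemma}[Many time scales]\label{lem:scales}
Let $g\ge4$ and $\rho\ge1$ be integers, and let $0<T\le s+2$. Let $f:[0,T]\to[0,1]$ be measurable with $\int_0^Tf=1$. Suppose that the following holds for $\rho$ distinct positive integers $\ell$. With $K=g^{2\ell}$, there are times $0=t_0<t_1<\dots<t_K\le T$, depending on $\ell$, such that for all $k\in[K]$ we have $t_k-t_{k-1}\ge1/K$ and
\begin{equation}\label{eq:room}
\int_{t_{k-1}}^{t_k-1/K}(1-f)\ \ge\ \frac{s-4/g}{K}.
\end{equation}
Then $T\ge\alpha-4\eta$, where $\eta=\rho^{-1/2}+(3s+8)/g$.
\end{lemma}

\begin{proof}
We write $|X|$ for the Lebesgue measure of $X$.

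\textbf{Step 1: Choosing a scale.} For $\ell\ge1$, let $\mathcal D_\ell$ be the partition of $[0,T]$ into $g^{2\ell-1}$ equal intervals, called cells. Let $f_\ell$ be obtained by averaging $f$ over each cell of $\mathcal D_\ell$. The partitions are nested, so the differences $f_{\ell+1}-f_\ell$ are orthogonal in $L^2[0,T]$, and
\[
\sum_{\ell\ge1}\|f_{\ell+1}-f_\ell\|_2^2\le\|f\|_2^2\le\int_0^Tf=1.
\]
One of the $\rho$ given integers therefore satisfies $\|f_{\ell+1}-f_\ell\|_2\le\rho^{-1/2}$. Fix this $\ell$, with its $K$ and its times $t_k$.

\textbf{Step 2: $f$ is almost uncorrelated with the pauses.} Call the intervals $[t_k-1/K,t_k]$ \textit{pauses}, and let $W$ be their union. Their interiors are disjoint, so $|W|=1$. For $X\in\mathcal D_\ell$, put
\[
e_X=\int_{W\cap X}(f-f_\ell).
\]
Split $f-f_\ell$ into $f-f_{\ell+1}$ and $f_{\ell+1}-f_\ell$.

The first function is bounded by $1$ in absolute value and has integral zero on every cell of $\mathcal D_{\ell+1}$. At most $2K$ of these cells have an endpoint of a pause in their interior. Up to a null set, every other cell lies inside $W$ or outside $W$. The first function thus contributes at most $2K\cdot T/g^{2\ell+1}=2T/g$ to $\sum_X|e_X|$.

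The second function contributes at most $\int_W|f_{\ell+1}-f_\ell|$, which is at most $\rho^{-1/2}$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:err}
\sum_{X\in\mathcal D_\ell}|e_X|\le\frac{2T}g+\rho^{-1/2}.
\end{equation}

\textbf{Step 3: A capacity bound in each cell.} For $X\in\mathcal D_\ell$, let $\xi_X$ be the mean of $f$ on $X$, and let $\nu_X=|W\cap X|/|X|$. Since $f-\xi_X$ has integral zero on $X$,
\begin{equation}\label{eq:cell}
\int_{X\setminus W}(1-f)=(1-\xi_X)(1-\nu_X)|X|+e_X.
\end{equation}
Suppose that $r$ pauses meet $X$. Then $r\ge K|W\cap X|$. These pauses are consecutive, and the gaps between them lie in $X$. Each gap is one of the intervals of integration in \eqref{eq:room}. Therefore
\begin{align*}
\int_{X\setminus W}(1-f)&\ge\Bigl(s-\frac4g\Bigr)\frac{r-1}K\\
&\ge s\nu_X|X|-\frac4g|W\cap X|-\frac sK,
\end{align*}
which also holds when $r=0$. Comparing with \eqref{eq:cell} gives
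\[
|X|\,\Delta(\xi_X,\nu_X)\le|e_X|+\frac4g|W\cap X|+\frac sK.
\]
There are $K/g$ cells. Using \eqref{eq:err} and $T\le s+2$, we obtain
\[
\sum_X|X|\,\Delta(\xi_X,\nu_X)\le\rho^{-1/2}+\frac{2T+4+s}g\le\eta.
\]

\textbf{Step 4: Summation.} We have $\sum_X|X|\xi_X=1$ and $\sum_X|X|\nu_X=1$. Apply Lemma~\ref{lem:tangent} to $(\xi_X,\nu_X)$, multiply by $|X|$ and sum. This gives
\[
1+\alpha\le(1+1/\alpha)T+4\eta.
\]
Dividing by $1+1/\alpha$ yields $T\ge\alpha-4\eta$.
\end{proof}

\subsubsection{The Reduction} We now combine Lemmas~\ref{lem:panel} and~\ref{lem:scales}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Parameters.} Choose integers $\kappa\ge3$, $\rho\ge1$ and $g\ge4$ so large that
\begin{equation}\label{eq:gap}
\frac{\alpha-4\eta}{\lambda(1+1/g)}>\alpha-\varepsilon,
\end{equation}
with $\eta$ as in Lemma~\ref{lem:scales}. Take $H$ and $b$ from Lemma~\ref{lem:panel}. Put
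\[
L=sb,\qquad K_{(\ell)}=g^{2\ell}\ \ (\ell\in[L]),\qquad K_*=g^{2L+1}.
\]
Then apply Lemma~\ref{lem:panel} with
\[
C=\prod_{\ell=1}^L s\,\bigl((s+2)K_*\bigr)^{K_{(\ell)}}.
\]
All these numbers depend only on $s$ and $\varepsilon$.

\textbf{Step 2: The core instance.} For each $v\in U$ and each \textit{level} $\ell\in[L]$, create a light task $(v,\ell)$ with $K_{(\ell)}$ edge iterations.

For each $m\in[s]$, each $m$-panel $(B_1,\dots,B_b)$ and each choice of levels $\ell_1<\dots<\ell_b$, create a \textit{gadget}. It consists of $b$ new vehicles under ES $m$ and one new heavy task with $K_*$ edge iterations. The $r$-th vehicle is eligible for exactly the following tasks:
\begin{itemize}
\item the light tasks $(v,\ell_r)$ with $v\in B_r$, for which $p=s/(HK_{(\ell_r)})$ and $q=1/K_{(\ell_r)}$;
\item the heavy task of the gadget, for which $p=1/K_*$ and $q=0$.
\end{itemize}
Each heavy task needs at least $\rho$ vehicles. The instance has polynomial size.

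\textbf{Step 3: Yes case.} Send $(v,\ell)$ to ES $\mu(v)$. Assign each heavy task to $\rho$ vehicles of its gadget whose blocks are sparse. Run it on these vehicles at the constant rate $1/\lambda$, with aggregation period $\lambda/K_*$. It finishes at time $\lambda$.

For a light task $(v,\ell)$, write $K=K_{(\ell)}$, $P=\lambda/K$ and $i=\phi(v)$. Its $k$-th aggregation takes place at time $(k+i/\kappa)P$, for $k\in[K]$. Each of its vehicles performs the $k$-th training at rate $c/(\lambda H)$ during
\[
\Bigl[\bigl(k-1+\tfrac i\kappa\bigr)P,\ \bigl(k-1+\tfrac{i+1}\kappa\bigr)P\Bigr).
\]
The work done is $(c/(\lambda H))(P/\kappa)=s/(HK)$, as required. The interval starts no earlier than the previous aggregation. It ends $(1-1/\kappa)P$ before the next one. This leaves time for the upload, because $(1-1/\kappa)\lambda\ge1$.

It remains to check the processor capacity. All light tasks on a vehicle have the same level, so at any moment only those of one phase are running. By property 1 of Lemma~\ref{lem:panel}, their total rate is at most $1$. On a vehicle that trains a heavy task, property 2 bounds their total rate by $1/(\kappa\lambda)$, and $1/(\kappa\lambda)+1/\lambda\le1$. The schedule is thus valid. Each light task finishes by $(K+1)P$, so the latency is at most $\lambda(1+1/g)$.

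\textbf{Step 4: No case, finding an aligned gadget.} Take any solution, and let $T$ be its latency. We claim that $T\ge\alpha-4\eta$. We may assume that $T<s+2$.

Color $v\in U$ by recording, for every level $\ell$, the ES chosen by $(v,\ell)$ and the integers $\lfloor K_*t_k\rfloor$, where $t_1,\dots,t_{K_{(\ell)}}$ are its aggregation times. These integers lie in $\{0,\dots,(s+2)K_*-1\}$, so at most $C$ colors occur. Take the color class given by Lemma~\ref{lem:panel}.

Its color specifies one ES for each of the $L=sb$ levels. Some ES $m$ is therefore specified for $b$ levels $\ell_1<\dots<\ell_b$. The class contains all the blocks of an $m$-panel. Consider the gadget of this panel and these levels. Each of its vehicles trains all $H$ of its eligible light tasks. Moreover, for each $k$, the $k$-th aggregation times of these $H$ tasks differ by less than $1/K_*$.

\textbf{Step 5: No case, applying Lemma~\ref{lem:scales}.} The heavy task of this gadget is trained by at least $\rho$ of its vehicles, and their levels are distinct. Let $f$ be its rate on one of these vehicles. Then $0\le f\le1$ and $\int_0^Tf=1$.

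During the $k$-th edge iteration of the heavy task, the cumulative work done on it by any one of its vehicles lies between $(k-1)/K_*$ and $k/K_*$. After its last aggregation, this work is $1$. The cumulative work on two of its vehicles thus never differs by more than $1/K_*$. It follows that in any interval $I$, each of its vehicles does at least $\int_If-2/K_*$ work on it.

Fix any vehicle that trains the heavy task. Let $\ell$ be its level and $K=K_{(\ell)}$. Let $0=t_0,t_1,\dots,t_K\le T$ be the aggregation times of one of its light tasks. The windows $I_k=[t_{k-1},t_k-1/K]$ are nonempty, so $t_k-t_{k-1}\ge1/K$.

By Step 4, the $k$-th windows of all $H$ light tasks on this vehicle lie in $I_k$ extended by $1/K_*$ at each end. These tasks need total work $s/K$ in their $k$-th windows. The vehicle can do at most $2/K_*$ of this work outside $I_k$. Adding the light and the heavy work done in $I_k$ gives
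\[
|I_k|\ge\Bigl(\frac sK-\frac2{K_*}\Bigr)+\Bigl(\int_{I_k}f-\frac2{K_*}\Bigr).
\]
Since $K_*\ge gK$, this implies \eqref{eq:room}. The hypothesis of Lemma~\ref{lem:scales} therefore holds for the same function $f$ at $\rho$ distinct levels, and $T\ge\alpha-4\eta$.

\textbf{Step 6: Conclusion.} The optimum of the core instance is at most $\lambda(1+1/g)$ in the Yes case, and at least $\alpha-4\eta$ in the No case. Lemma~\ref{lem:pad} transfers this gap to an instance of $\mathcal P$ with the given $M$ and $Q$, a common demand, no backhaul delays, and iteration counts at most $K_*$. By \eqref{eq:gap}, an $(\alpha-\varepsilon)$-approximation would distinguish the two cases.
\end{proof}

\end{document}
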